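\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\hC}{\widehat{C}}

\begin{document}

\title{Compressing to VC-dimension many points\\ for online learnable classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many examples a sample compression scheme has to keep.
Let $C$ be a binary concept class of VC-dimension $d$ and Littlestone dimension $\ell$.
The sample compression conjecture predicts that $O(d)$ examples suffice.
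The best known general bound is $O(d^2)$.
Keeping $\ell$ examples also suffices, but $\ell$ can be arbitrarily larger than $d$.

We prove that whenever $\ell$ is finite, that is, whenever $C$ is online learnable,
every sample can be compressed to at most $d$ of its points, without their labels,
and $O(\ell \log \ell)$ bits of side information.
The class and its domain may be infinite, and no further structure is assumed.
The bound $d$ cannot be lowered, even with an arbitrary finite amount of side information.
The same holds for finitely many labels, with the DS-dimension in place of the VC-dimension.

The proof is algebraic.
We enlarge $C$ without changing its VC-dimension, and construct a triangular system of functions
on the enlarged class in which every monomial of degree at most $d$ has a short expansion.
The conjecture remains open for classes of infinite Littlestone dimension,
and in the form that also limits the side information to $O(d)$ bits.
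\end{abstract}

\newpage

\section{Introduction}

Many learning algorithms output a hypothesis that depends on only a few of their input examples.
Littlestone and Warmuth~\cite{LW86} formalized this property as sample compression,
and proved that it implies PAC learnability.
PAC learnability is in turn governed by the VC-dimension~\cite{VC71,BEHW89}.
The sample compression conjecture~\cite{FW95,War03} states that the two notions agree quantitatively:
a class of VC-dimension $d$ should have a compression scheme of size $O(d)$.

For general classes, the upper bound went from exponential in $d$~\cite{MY16}
to quadratic in $d$ only recently (see~\cite{Cai26,HS26b}).
Schemes that keep just $d$ examples are known mainly for classes with a rigid geometric or
combinatorial structure.
Meanwhile, the linear bounds conjectured for recursive teaching, for stable compression
and for proper compression have all been refuted~\cite{BCIM26,HS26a,HS26b}.

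In this work we show that $d$ examples suffice for every online learnable class.
The mistake bound of the class enters only through the number of bits that accompany the examples.

\subsection{VC-dimension and Littlestone dimension}

\paragraph{VC-dimension and polynomials.}
Let $X$ be a set, finite or infinite, and let $C \subseteq \{0,1\}^X$ be a concept class.
Write $C|_Y$ for the set of restrictions of its members to $Y \subseteq X$.
The VC-dimension $\VC(C)$ is the largest size of a finite $Y$ with $C|_Y = \{0,1\}^Y$.
To avoid trivialities, we compress only classes with at least two concepts.
Logarithms are in base two, and inside $O(\cdot)$ they are taken to be at least $1$.

We use a single property of the VC-dimension.
It underlies the algebraic proofs of the Sauer-Shelah-Perles Lemma
by Frankl and Pach~\cite{FP83}, Gurvits~\cite{Gur97} and Smolensky~\cite{Smo97}.
A proof is included in Appendix~\ref{sec:interp}.

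\begin{theorem}[Interpolation]\label{thm:interp}
Let $Y$ be finite and let $H \subseteq \{0,1\}^Y$ have VC-dimension at most $d$.
Then every function from $H$ to $\R$ is a linear combination of the monomials
$$m_Z(h) = \prod_{x \in Z} h(x), \qquad Z \subseteq Y, \ |Z| \leq d .$$
\end{theorem}

\paragraph{Littlestone dimension and online learning.}
An {\em example} is a pair $e = (x,b) \in X \times \{0,1\}$, and its opposite is $\bar e = (x,1-b)$.
We identify a function $h : X \to \{0,1\}$ with its graph.
Thus $h$ is consistent with a set of examples $A$ exactly when $A \subseteq h$. Let
$$C[A] = \{ c \in C : A \subseteq c\}.$$

The Littlestone dimension $\LD$ is defined recursively.
The empty class has dimension $-1$, and every other class has dimension at least $0$.
For $r \geq 0$, we have $\LD(H) \geq r+1$ iff there is an example $e$ so that both
$H[\{e\}]$ and $H[\{\bar e\}]$ have dimension at least $r$.
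Littlestone~\cite{Lit88} showed that $\LD(C)$ is the optimal number of mistakes in online learning of $C$.
His Standard Optimal Algorithm rests on the following restatement of the definition.

\begin{fact}[Littlestone]\label{fact:soa}
If $r \geq 0$ and $\LD(H) \leq r$, then for every $x \in X$ there is a label $b$ so that
$\LD(H[\{(x,b)\}]) \leq r-1$.
\end{fact}

We always have $\VC(C) \leq \LD(C) \leq \log |C|$, and both gaps can be arbitrarily large.
The classes of finite Littlestone dimension are also exactly the classes that can be learned with
approximate differential privacy~\cite{ABLMM22},
and they correspond to the stable formulas of model theory~\cite{CF19}.
Examples include any family of sets of bounded size,
any family of zero sets of polynomials of bounded degree in a fixed number of variables,
and any family defined by a first order formula on a nowhere dense class of graphs~\cite{AA14}.
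Thresholds on the real line, on the other hand, have infinite Littlestone dimension.

\subsection{Sample compression schemes}

A small example shows the kind of scheme we are after.
Let $C$ be the class of lines in the plane, which has VC-dimension $2$.
If a sample has two positive points, we keep them and reconstruct the line through them.
If it has only one positive point $x$, we keep $x$ and reconstruct the set $\{x\}$.
If it has none, we keep nothing and reconstruct the empty set.
The last two hypotheses are not lines, but on every finite set of points they agree with some line.
Hypotheses of this kind play a central role in our construction.

\paragraph{The formal definition.}
A {\em sample} for $C$ is a finite set of examples $S$ with $C[S] \neq \emptyset$.
Its {\em domain} is the set of points that appear in it.
A {\em $k$-sample compression scheme} for $C$ with a finite set $Q$ of side information
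is a pair of maps:
\begin{description}
\item[($\kappa$)] The compression map sends each sample $S$ to a pair $(S',q)$,
where $S' \subseteq S$, $|S'| \leq k$ and $q \in Q$.
\item[($\rho$)] The reconstruction map sends each such pair to a function from $X$ to $\{0,1\}$,
so that $\rho(\kappa(S))$ is consistent with $S$ for every sample $S$.
\end{description}
The scheme is {\em unlabeled} if $\kappa$ outputs only the domain of $S'$, together with $q$.
The number $k$ is the {\em kernel size} of the scheme, and $k + \log|Q|$ is its {\em total size}.

\paragraph{Connections to learning.}
Examples and bits are different resources.
A single example from an infinite domain can select among infinitely many hypotheses,
and a bounded number of bits cannot.
The difference is visible in the generalization bound of~\cite{LW86}.
With probability at least $1-\delta$ over $m$ random examples, the reconstructed hypothesis has error
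$$O\left( \frac{k \log m + \log|Q| + \log(1/\delta)}{m} \right).$$
For a fixed class and large $m$, the leading term depends only on the kernel size.

\paragraph{Previous constructions.}
Floyd and Warmuth~\cite{FW95} turned online learners into compression schemes,
which gives size $\log|C|$ for finite classes.
Moran, Shpilka, Wigderson and Yehudayoff~\cite{MSWY15} obtained kernel size $O(d 2^d \log\log|C|)$.
Moran and Yehudayoff~\cite{MY16} removed the dependence on $|C|$ with a scheme of size $2^{O(d)}$.
Cai et al.~\cite{Cai26} reduced the size to $O(d^2 \log^2 d)$.
As reported in~\cite{HS26b}, it was then reduced to $O(d^2)$ by Y.~Huang, by W.~Huang and Lu, and by Li.

Kernel size $d$ is known for maximum classes~\cite{FW95,CCMW22} and for extremal classes~\cite{MW16}.
These results do not extend by embedding,
since embedding a class into an extremal one can increase its VC-dimension exponentially~\cite{CCHMY24}.

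For a class of finite Littlestone dimension $\ell$,
keeping the examples on which the Standard Optimal Algorithm errs gives kernel size $\ell$.
Johnson and Laskowski~\cite{JL10} constructed schemes for stable formulas by model theoretic means,
and Lin~\cite{Lin26} studies stable compression and recursive teaching for the same family of classes.
To our knowledge, no kernel size linear in $d$ was known for this family,
whatever the amount of side information.

\paragraph{Our contribution.}
Our main result gives the optimal bound on the kernel size for all these classes
(the proof is in Sections~\ref{sec:cert}--\ref{sec:scheme}).

\begin{theorem}[Sample compression scheme]\label{thm:main}
Let $C$ be a concept class of VC-dimension $d$ and Littlestone dimension $\ell < \infty$.
Then $C$ has an unlabeled $d$-sample compression scheme with side information $Q$, where
$$\log |Q| \leq 2\ell \log(\ell+2) + 1 .$$
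\end{theorem}

In comparison with the scheme that keeps $\ell$ mistakes,
only $d$ of the kept items have to be sample points.
The rest can be replaced by $O(\ell \log \ell)$ bits, however large the domain is.

The theorem also reduces the study of the total size to small finite classes.
Any general upper bound in terms of $d$ and $\log|C|$,
such as that of~\cite{MSWY15}, holds with $O(\ell \log \ell)$ in place of $\log|C|$,
at an additive cost of $O(d)$ and up to a constant factor.

\begin{corollary}\label{cor:transfer}
Let $C$, $d$ and $\ell$ be as in Theorem~\ref{thm:main}.
Suppose that every class of VC-dimension at most $d$ with at most $2(\ell+2)^{2\ell}$ concepts
has a sample compression scheme of total size at most $f$.
Then $C$ has a sample compression scheme of total size $O(d+f)$.
\end{corollary}

The argument extends to any finite set of labels.
The role of the VC-dimension is then played by the DS-dimension~\cite{DS14},
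which characterizes multiclass learnability~\cite{BCDMY22}.
The definitions and the proof are in Section~\ref{sec:multi}.

\begin{theorem}[Multiclass compression]\label{thm:multi}
Let $C \subseteq \{1,\ldots,K\}^X$ have DS-dimension $d$ and Littlestone dimension $\ell < \infty$.
Then $C$ has an unlabeled $d$-sample compression scheme with side information $Q$, where
$$\log|Q| \leq 2\ell \log (K(\ell+2)) + 1 .$$
\end{theorem}

Here the kernel size does not depend on the number of labels.
For comparison, Pabbaraju~\cite{Pab24} showed that with infinitely many labels,
DS-dimension $1$ alone does not guarantee any scheme of bounded size.

\paragraph{Sources of the ideas.}
Besides Theorem~\ref{thm:interp} and the Standard Optimal Algorithm, we draw on three earlier ideas.
Enlarging a class by the functions that are locally consistent with it comes from
query learning~\cite{BCGS02,CF20}.
Our notion of level is a finite analogue of the ranks of stability theory,
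and is close in spirit to the irreducibility of Ghazi et al.~\cite{GGKM21}.
Our certificates are partial IDs in the sense of Wigderson and Yehudayoff~\cite{WY12},
who also used them to obtain a triangular system.
What we add is that monomials are {\em sparse} in this system,
and that sparsity together with interpolation locates a consistent hypothesis from $d$ points.

\subsection{Discussion and open problems}

Theorem~\ref{thm:main} does not settle the sample compression conjecture.
It does not apply when $\ell$ is infinite, and its side information is not bounded in terms of $d$.
It is also uninformative for classes with at most $2(\ell+2)^{2\ell}$ concepts,
where the side information alone can name a concept.
Two questions thus remain.
Does every class of VC-dimension $d$ have a scheme of kernel size $O(d)$ with some finite set $Q$?
Can the side information in Theorem~\ref{thm:main} be bounded in terms of $d$ alone?

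A positive answer to the second question would need a different kind of reconstruction.
For every $p \geq \ell+1$, our proof gives a scheme with kernel size $d$ and $O(\ell \log p)$ bits,
whose hypotheses agree with some concept of $C$ on every set of $p$ points.
For such schemes, the dependence on $\ell$ cannot be removed.
Indeed, Hanneke and Shaeiri~\cite{HS26b} constructed, for every large $d$ and every bound on $|Q|$,
a finite class of VC-dimension $d$ for which every scheme that outputs members of the class
has kernel size $2^{\Omega(d)}$.
The samples in their proof have a size $m$ that depends only on $d$,
and each of them is consistent with exactly one concept.
If $p > m$, then a hypothesis that is consistent with such a sample,
and agrees with some concept on every $p$ points, must equal that unique concept.

For unlabeled schemes some side information is necessary,
since P\'alv\"olgyi and Tardos~\cite{PT20} found a finite class of VC-dimension $2$
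that needs three points without it.
Finally, the following standard count shows that the kernel size in Theorem~\ref{thm:main}
cannot be lowered.

\begin{lemma}
The class of subsets of $\mathbb N$ of size at most $d$ has VC-dimension and Littlestone dimension $d$,
and it has no $(d-1)$-sample compression scheme with a finite set $Q$.
\end{lemma}

\begin{proof}
The class shatters any $d$ points.
A learner that predicts $0$ on every new point makes at most $d$ mistakes, so both dimensions equal $d$.
There are at least $\binom{n}{d}$ samples with domain $\{1,\ldots,n\}$,
and they must have distinct compressions.
A $(d-1)$-sample compression scheme offers only
$|Q| \sum_{i<d} 2^i \binom{n}{i} = O(n^{d-1})$ of them, which is too few for large $n$.
\end{proof}

\section{The local closure and certificates}\label{sec:cert}

Fix a class $C$ of VC-dimension $d \geq 1$ and Littlestone dimension $\ell < \infty$,
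and an integer $p \geq \ell+1$.
For Theorem~\ref{thm:main} we take $p = \ell+1$.

The {\em local closure} of $C$ is the class
$$\hC = \big\{ h \in \{0,1\}^X : h|_Y \in C|_Y \text{ for all } Y \subseteq X
\text{ with } |Y| \leq p \big\}.$$
It contains $C$, and the two classes have the same restrictions to sets of at most $p$ points.
Since $p \geq d+1$, it follows that
\begin{equation}\label{eq:vc}
\VC(\hC) = d .
\end{equation}
For a finite set of examples $A$, let $\chi_A : \hC \to \{0,1\}$ be the indicator function of $\hC[A]$.
We allow $A$ to contain two opposite examples, in which case $\chi_A = 0$.
All identities between functions below are identities on $\hC$.

For an integer $t \geq 0$, a set of examples $W$ is a {\em $t$-certificate} if
$$|W| \leq t \quad \text{and} \quad \LD(C[W]) \leq \ell - t .$$
The empty set is a $0$-certificate, and there are no $t$-certificates for $t > \ell+1$.
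The {\em level} of a set of examples $B$, denoted $\lev(B)$,
is the largest $t$ so that $B$ contains a $t$-certificate.
Here $B$ may be infinite. In particular, every function has a level, namely that of its graph.
Adding examples to a set cannot decrease its level.

\begin{claim}\label{clm:top}
If $\lev(B) = \ell+1$ then $\hC[B] = \emptyset$.
In particular, every $h \in \hC$ has level at most $\ell$.
\end{claim}

\begin{proof}
The set $B$ contains a set $W$ with $|W| \leq \ell+1 \leq p$ and $C[W] = \emptyset$.
By the definition of $\hC$, no member of $\hC$ is consistent with $W$.
\end{proof}

The next lemma attaches a prediction to each certificate,
so that contradicting the prediction anywhere raises the level.

\begin{lemma}\label{lem:predict}
Let $B$ be a set of examples of level $t \leq \ell$, and let $W \subseteq B$ be a $t$-certificate.
Then there is a function $g : X \to \{0,1\}$ so that
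\begin{enumerate}
\item $W \cup \{\bar e\}$ is a $(t+1)$-certificate for every $e \in g$, and
\item $B \subseteq g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:soa} to $C[W]$ with $r = \ell - t$.
For every $x \in X$, it gives a label $b$ so that $W \cup \{(x,b)\}$ is a $(t+1)$-certificate.
Setting $g(x) = 1-b$ yields the first item.
If some example of $B$ is not in $g$, then it equals $\bar e$ for some $e \in g$.
Then $B$ contains the $(t+1)$-certificate $W \cup \{\bar e\}$, contradicting $\lev(B) = t$.
\end{proof}

For every $h \in \hC$, fix once and for all a $\lev(h)$-certificate $W_h \subseteq h$, and define
$$u_h = \chi_{W_h}.$$
By Claim~\ref{clm:top}, $|W_h| \leq \ell$.
It is important that $W_h$ depends only on $h$.
Its points need not belong to the sample that is being compressed.

\begin{lemma}[Triangularity]\label{lem:tri}
For every $h \in \hC$, the following hold:
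\begin{enumerate}
\item $W_h \cup \{\bar e\}$ is a $(\lev(h)+1)$-certificate for every $e \in h$.
\item $u_h(h) = 1$. If $h' \neq h$ is in $\hC$ and $u_h(h') = 1$, then $\lev(h') > \lev(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:predict} with $B = h$ and $W = W_h$.
The resulting function $g$ contains $h$, so it equals $h$. This is the first item.
For the second item, $u_h(h) = 1$ since $W_h \subseteq h$.
If $h' \neq h$, then $\bar e \in h'$ for some $e \in h$.
If in addition $u_h(h') = 1$, then $h'$ contains $W_h \cup \{\bar e\}$.
\end{proof}

\section{Sparse expansions}\label{sec:sparse}

In this section we show that the indicator of a small set of examples is a combination of few of the
functions $u_h$, where ``few'' does not depend on $|X|$ or on $|C|$. Set
\begin{equation}\label{eq:sN}
s = d + (\ell+1)p \qquad \text{and} \qquad N = 2 s^{\ell} .
\end{equation}

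\begin{lemma}[Sparsity]\label{lem:sparse}
If $A$ is a set of at most $d$ examples, then $\chi_A$ is a linear combination of at most $N$
of the functions $u_h$, $h \in \hC$.
\end{lemma}

The idea is to exchange a set $B$ for the fixed certificate $W_g$ of the function $g$ that $B$ predicts.
A hypothesis that is consistent with just one of these two sets contradicts $g$ on the other.
The error in the exchange therefore consists of a few indicators of sets of higher level.
Since levels are bounded, repeated exchanges come to an end.

We use the following identity. For finite sets of examples $A$ and $P = \{e_1,\ldots,e_n\}$,
\begin{equation}\label{eq:tele}
\chi_A = \chi_{A \cup P} + \sum_{i=1}^{n} \chi_{A \cup \{e_1,\ldots,e_{i-1},\bar e_i\}} .
\end{equation}
It splits the hypotheses consistent with $A$ according to the first example of $P$ that they contradict,
if there is one.

\begin{claim}[One exchange]\label{clm:step}
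Let $B$ be a finite set of examples of level $t \leq \ell$. Then
$$\chi_B = v + \sum_{i=1}^{n} \pm \chi_{B_i},$$
where $v$ is either $0$ or $u_g$ for some $g \in \hC$,
the number of terms satisfies $n \leq |B|+p$,
and for every $i$ we have $|B_i| \leq |B|+p$ and $\lev(B_i) \geq t+1$.
\end{claim}

\begin{proof}
Let $W \subseteq B$ be a $t$-certificate, and let $g$ be given by Lemma~\ref{lem:predict}.
There are two cases.

\medskip\noindent{\bf Case 1:} $g \notin \hC$.

There is a set $P \subseteq g$ with $|P| \leq p$ and $C[P] = \emptyset$.
No member of $\hC$ is consistent with $P$, so $\chi_{B \cup P} = 0$.
Apply \eqref{eq:tele} with $A = B$.
It writes $\chi_B$ as a sum of at most $p$ indicators, of sets of size at most $|B|+p$.
Each of these sets contains $W \cup \{\bar e\}$ for some $e \in g$, and so has level at least $t+1$.
The claim holds with $v = 0$.

\medskip\noindent{\bf Case 2:} $g \in \hC$.

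Apply \eqref{eq:tele} twice, first with $(A,P) = (B,W_g)$ and then with $(A,P) = (W_g,B)$:
$$\chi_B = \chi_{B \cup W_g} + \sum_{i=1}^{|W_g|} \chi_{B'_i} ,
\qquad
u_g = \chi_{B \cup W_g} + \sum_{j=1}^{|B|} \chi_{B''_j} .$$
Since $W_g \subseteq g$, each $B'_i$ contains $W \cup \{\bar e\}$ for some $e \in g$,
and so has level at least $t+1$.
Since $B \subseteq g$, each $B''_j$ contains $W_g \cup \{\bar e\}$ for some $e \in g$.
By Lemma~\ref{lem:tri}, and again since $B \subseteq g$,
$$\lev(B''_j) \geq \lev(g)+1 \geq t+1 .$$
There are $|B| + |W_g| \leq |B|+p$ sets in total, and each has size at most $|B|+p$.
Subtracting the second equation from the first proves the claim with $v = u_g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We show by induction on $j = 0,1,\ldots,\ell+1$ that $\chi_A$ is a signed sum of
\begin{itemize}
\item at most $\sum_{i<j} s^i$ terms of the form $u_h$, and
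\item at most $s^j$ pending terms of the form $\chi_B$, with $|B| \leq d + jp$ and $\lev(B) \geq j$.
\end{itemize}
For $j=0$, the only term is the pending term $\chi_A$.
Assume the statement for some $j \leq \ell$.
Pending terms of level $\ell+1$ are zero by Claim~\ref{clm:top}, and we discard them.
To every other pending term we apply Claim~\ref{clm:step}.
Each application gives at most one term $u_h$ and at most $d+(j+1)p \leq s$ new pending terms.
The new pending terms have size at most $d+(j+1)p$ and level at least $j+1$.
This completes the induction.

For $j = \ell+1$, all pending terms are zero by Claim~\ref{clm:top}.
Since $s \geq 2$, the number of remaining terms is at most $1 + s + \cdots + s^\ell \leq N$.
\end{proof}

\section{Sample compression schemes}\label{sec:scheme}

In this section we prove Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer}.

The plan is as follows.
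The indicator of a sample is a combination of monomials in at most $d$ of its points,
and each monomial is a short combination of the functions $u_h$.
After collecting terms, triangularity forces a surviving term of lowest level to be consistent with the
sample. This term appears in the expansion of one of the monomials.
We transmit the points of that monomial, and the position of the term in its expansion.

For $Z \subseteq X$ with $|Z| \leq d$, the monomial $m_Z$ equals $\chi_{Z \times \{1\}}$.
By Lemma~\ref{lem:sparse}, we can fix an ordered list $L(Z)$ of $N$ members of $\hC$ so that
\begin{equation}\label{eq:list}
m_Z \in \mathrm{span} \{ u_h : h \in L(Z) \} .
\end{equation}
Short lists are padded with copies of an arbitrary concept.
The lists depend only on $C$, and are shared by the two maps.
The set of side information is $Q = \{1,\ldots,N\}$.

\subsection{Compression map: defining $\kappa$}

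Let $S$ be a sample with domain $Y$.
The set $\hC[S]$ contains $C[S]$, so it is not empty.
Choose $h \in \hC[S]$ of minimum level.
Lemma~\ref{lem:correct} below shows that $h \in L(Z)$ for some $Z \subseteq Y$ with $|Z| \leq d$.
Set
$$\kappa(S) = (Z,q),$$
where $q$ is a position of $h$ in $L(Z)$.

\subsection{Reconstruction map: defining $\rho$}

Let $\rho(Z,q)$ be the $q$-th member of $L(Z)$. The labels of the points of $Z$ are not used.

\subsection{Correctness}

The following lemma shows that $\kappa$ is well defined.
Given the lemma, $\rho(\kappa(S))$ is the hypothesis $h$ chosen above, which is consistent with $S$.

\begin{lemma}\label{lem:correct}
Let $S$ be a sample with domain $Y$, and let $h$ be a member of $\hC[S]$ of minimum level.
Then $h \in L(Z)$ for some $Z \subseteq Y$ with $|Z| \leq d$.
\end{lemma}

\begin{proof}
The value of $\chi_S$ at a hypothesis depends only on its restriction to $Y$.
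By \eqref{eq:vc}, we may apply Theorem~\ref{thm:interp} to $\hC|_Y$.
It shows that $\chi_S$ is a linear combination of the monomials $m_Z$
with $Z \subseteq Y$ and $|Z| \leq d$.
Substitute \eqref{eq:list} and collect terms to get
\begin{equation}\label{eq:expand}
\chi_S = \sum_{g \in F} a_g u_g .
\end{equation}
Here $F$ is a finite subset of $\hC$, all the coefficients $a_g$ are nonzero,
and every $g \in F$ lies in $L(Z)$ for some $Z \subseteq Y$ with $|Z| \leq d$.
The set $F$ is not empty, since $\chi_S(h) = 1$. We show that $h \in F$.

Let $g_0$ be a member of $F$ of minimum level.
By Lemma~\ref{lem:tri}, $u_g(g_0) = 0$ for every other $g \in F$.
Evaluating \eqref{eq:expand} at $g_0$ gives $\chi_S(g_0) = a_{g_0} \neq 0$, so $g_0 \in \hC[S]$.
By the choice of $h$,
\begin{equation}\label{eq:low}
\lev(h) \leq \lev(g_0) \leq \lev(g) \quad \text{for all } g \in F .
\end{equation}

Now evaluate \eqref{eq:expand} at $h$.
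The left hand side is $1$, so $u_g(h) = 1$ for some $g \in F$.
If $g \neq h$, then Lemma~\ref{lem:tri} gives $\lev(h) > \lev(g)$, contradicting \eqref{eq:low}.
Hence $h = g \in F$.
\end{proof}

\begin{remark}
For lines in the plane, $\ell = 2$ and $\hC$ consists of the empty set, the singletons and the lines.
Their levels are $0$, $1$ and $2$, respectively.
Suppose that $S$ has exactly one positive point $x$, and that its negative points determine
the distinct lines $\lambda_1,\ldots,\lambda_n$ through $x$. Then \eqref{eq:expand} reads
$$\chi_S = u_{\{x\}} - u_{\lambda_1} - \cdots - u_{\lambda_n} .$$
The term of lowest level is $\{x\}$, as in the scheme from the introduction.
The expansion of $\chi_S$ is long, and only the expansions of the monomials are short.
\end{remark}

\subsection{The compression size}

The scheme keeps at most $d$ points, and by \eqref{eq:sN},
$$\log|Q| = 1 + \ell \log\big(d + (\ell+1)p\big) = O(\ell \log p).$$
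For $p = \ell+1$ we have $s \leq \ell + (\ell+1)^2 < (\ell+2)^2$, and so
$$|Q| \leq 2(\ell+2)^{2\ell} .$$
Theorem~\ref{thm:main} follows.

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Take $p = \ell+1$. Each list $L(Z)$ is a class with at most $2(\ell+2)^{2\ell}$ concepts.
By \eqref{eq:vc}, its VC-dimension is at most $d$.
Fix a scheme of total size at most $f$ for each list, and fix a linear order on $X$.

Given a sample $S$, choose $Z$ by Lemma~\ref{lem:correct}.
Then $S$ is also a sample for $L(Z)$. Let $(S',q')$ be its compression by the scheme of $L(Z)$.
Keep $S'$ and the examples of $S$ on $Z$, which are at most $d+f$ examples.
The side information consists of $q'$ and of two bits for each kept example, listed in the order of $X$.
These bits tell whether the example lies over $Z$ and whether it lies in $S'$.
The reconstruction map recovers $Z$, and then applies the scheme of $L(Z)$ to $(S',q')$.
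\end{proof}

\section{Multiclass compression}\label{sec:multi}

In this section we prove Theorem~\ref{thm:multi}. Let $[K] = \{1,\ldots,K\}$ and $C \subseteq [K]^X$.

A nonempty set $F \subseteq [K]^Z$, with $Z$ finite, is a {\em pseudo-cube} if for every $f \in F$
and every $x \in Z$, some member of $F$ differs from $f$ at $x$ and nowhere else.
The DS-dimension of $C$ is the largest size of a set $Z$ so that $C|_Z$ contains a pseudo-cube~\cite{DS14}.
For $K=2$ the only pseudo-cube is the whole cube, so this is the VC-dimension.
The Littlestone dimension is defined as before,
with any two distinct labels of a point in place of $e$ and $\bar e$~\cite{DSBS15}.

Two properties of pseudo-cubes follow directly from the definition.
First, the restriction of a pseudo-cube to a subset of $Z$ is a pseudo-cube.
Second, at least two labels occur at each $x \in Z$,
and fixing any of them leaves a pseudo-cube on $Z \setminus \{x\}$.
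By induction, the second property gives $d \leq \ell$.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take $p = \ell+1$, and define $\hC$, certificates, levels and the functions $u_h$
as in Section~\ref{sec:cert}.
By the first property above and since $p \geq d+1$, the DS-dimension of $\hC$ is $d$.
The binary labels were used in three places.

The first is Lemma~\ref{lem:predict}.
If $\LD(H) \leq r$ and $r \geq 0$, then at each point at most one label
leaves a subclass of dimension at least $r$.
For $H = C[W]$ and $r = \ell-t$, let $g(x)$ be this label if it exists, and arbitrary otherwise.
Then $W \cup \{(x,b)\}$ is a $(t+1)$-certificate for every $b \neq g(x)$.
Lemmas~\ref{lem:predict} and~\ref{lem:tri} thus hold with the same proofs,
where $\bar e$ stands for any example with the same point as $e$ and a different label.

The second is \eqref{eq:tele}, in which each $i$ now contributes $K-1$ terms,
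one for each choice of $\bar e_i$.
The number of terms in Claim~\ref{clm:step} grows by a factor of $K-1$,
and the bounds on their sizes and levels are unchanged.
Lemma~\ref{lem:sparse} therefore holds with $2(Ks)^\ell$ in place of $N$.

The third is interpolation.
By Lemma~\ref{lem:interp}, the indicator of a sample with domain $Y$ is a linear combination of the
functions $\chi_A$, where $A$ ranges over the labelings of the sets $Z \subseteq Y$ with $|Z| \leq d$.
Let $L(Z)$ contain the hypotheses in the expansions of all $K^{|Z|}$ labelings of $Z$.
The maps $\kappa,\rho$ and the proof of Lemma~\ref{lem:correct} are as before, and
$$|Q| \leq K^d \cdot 2(Ks)^\ell \leq 2\big(K(\ell+2)\big)^{2\ell} . \qquad \qedhere$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA14}
H.~Adler and I.~Adler.
Interpreting nowhere dense graph classes as a classical notion of model theory.
{\em European J. Combin.}, 36, 2014.

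\bibitem{ABLMM22}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran.
Private and online learnability are equivalent.
{\em J. ACM}, 69(4), 2022.

\bibitem{BCGS02}
J.~L. Balc\'azar, J.~Castro, D.~Guijarro, and H.~U. Simon.
The consistency dimension and distribution-dependent learning from queries.
{\em Theoret. Comput. Sci.}, 288(2), 2002.

\bibitem{BCIM26}
F.~Benevides, A.~da Cunha, A.~Ibiapina, and R.~F. Moura.
Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression.
arXiv:2612.21318, 2026.

\bibitem{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik-Chervonenkis dimension.
{\em J. ACM}, 36(4), 1989.

\bibitem{BCDMY22}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff.
A characterization of multiclass learnability.
In {\em FOCS}, 2022.

\bibitem{Cai26}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K. Warmuth.
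Near-quadratic sample compression for all VC classes.
arXiv:2611.25011, 2026.

\bibitem{CCMW22}
J.~Chalopin, V.~Chepoi, S.~Moran, and M.~K. Warmuth.
Unlabeled sample compression schemes and corner peelings for ample and maximum classes.
{\em J. Comput. System Sci.}, 127, 2022.

\bibitem{CF19}
H.~Chase and J.~Freitag.
Model theory and machine learning.
{\em Bull. Symb. Log.}, 25(3), 2019.

\bibitem{CF20}
H.~Chase and J.~Freitag.
Bounds in query learning.
In {\em COLT}, 2020.

\bibitem{CCHMY24}
Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran, and A.~Yehudayoff.
Dual VC dimension obstructs sample compression by embeddings.
In {\em COLT}, 2024.

\bibitem{DSBS15}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle.
{\em J. Mach. Learn. Res.}, 16, 2015.

\bibitem{DS14}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
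In {\em COLT}, 2014.

\bibitem{FW95}
S.~Floyd and M.~K. Warmuth.
Sample compression, learnability, and the Vapnik-Chervonenkis dimension.
{\em Machine Learning}, 21(3), 1995.

\bibitem{FP83}
P.~Frankl and J.~Pach.
On the number of sets in a null $t$-design.
{\em European J. Combin.}, 4(1), 1983.

\bibitem{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi.
Sample-efficient proper PAC learning with approximate differential privacy.
In {\em STOC}, 2021.

\bibitem{Gur97}
L.~Gurvits.
Linear algebraic proofs of VC-dimension based inequalities.
In {\em EuroCOLT}, 1997.

\bibitem{HS26a}
S.~Hanneke and A.~Shaeiri.
Refuting the RTD, NCTD, and stable sample compression conjectures.
arXiv:2612.23478, 2026.

\bibitem{HS26b}
S.~Hanneke and A.~Shaeiri.
Proper sample compression requires exponential size.
arXiv:2612.44200, 2026.

\bibitem{JL10}
H.~R. Johnson and M.~C. Laskowski.
Compression schemes, stable definable families, and o-minimal structures.
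{\em Discrete Comput. Geom.}, 43(4), 2010.

\bibitem{Lin26}
Z.~R. Lin.
Stable sample compression and recursive teaching at finite Littlestone dimension.
arXiv:2612.25536, 2026.

\bibitem{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
{\em Machine Learning}, 2(4), 1988.

\bibitem{LW86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Manuscript, 1986.

\bibitem{MSWY15}
S.~Moran, A.~Shpilka, A.~Wigderson, and A.~Yehudayoff.
Teaching and compressing for low VC-dimension.
arXiv:1502.06187, 2015.

\bibitem{MW16}
S.~Moran and M.~K. Warmuth.
Labeled compression schemes for extremal classes.
In {\em ALT}, 2016.

\bibitem{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
{\em J. ACM}, 63(3), 2016.

\bibitem{Pab24}
C.~Pabbaraju.
Multiclass learnability does not imply sample compression.
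In {\em ALT}, 2024.

\bibitem{PT20}
D.~P\'alv\"olgyi and G.~Tardos.
Unlabeled compression schemes exceeding the VC-dimension.
{\em Discrete Appl. Math.}, 276, 2020.

\bibitem{Smo97}
R.~Smolensky.
Well-known bound for the VC-dimension made easy.
{\em Comput. Complexity}, 6(4), 1997.

\bibitem{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
{\em Theory Probab. Appl.}, 16(2), 1971.

\bibitem{War03}
M.~K. Warmuth.
Compressing to VC dimension many points.
In {\em COLT}, 2003.

\bibitem{WY12}
A.~Wigderson and A.~Yehudayoff.
Population recovery and partial identification.
In {\em FOCS}, 2012.

\end{thebibliography}

\appendix

\section{Interpolation}\label{sec:interp}

For completeness we prove Theorem~\ref{thm:interp}, by the argument of Frankl and Pach~\cite{FP83}.
We state it for any finite set of labels, as needed in Section~\ref{sec:multi}.

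\begin{lemma}\label{lem:interp}
Let $Y$ be finite and let $H \subseteq [K]^Y$ have DS-dimension at most $d$.
Then $\R^H$ is spanned by the indicator functions of the sets $\{h \in H : h|_Z = f\}$,
where $Z \subseteq Y$, $|Z| \leq d$ and $f \in [K]^Z$.
\end{lemma}

\begin{proof}
Otherwise, some nonzero $\phi \in \R^H$ is orthogonal to all these indicators.
For $Z \subseteq Y$, define the marginal $\phi_Z : H|_Z \to \R$ by
$$\phi_Z(f) = \sum_{h \in H : \, h|_Z = f} \phi(h) .$$
Then $\phi_Y \neq 0$, while $\phi_Z = 0$ whenever $|Z| \leq d$.
Choose $Z$ minimal under inclusion so that $\phi_Z \neq 0$. In particular, $|Z| > d$.

Let $F \subseteq H|_Z$ be the support of $\phi_Z$, and let $f \in F$ and $x \in Z$.
The sum of $\phi_Z$ over the members of $H|_Z$ that agree with $f$ outside $x$
is a value of $\phi_{Z \setminus \{x\}}$, and so it is zero.
Since $\phi_Z(f) \neq 0$, another member of $F$ agrees with $f$ outside $x$.
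Thus $F$ is a pseudo-cube on more than $d$ points, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
For the labels $\{0,1\}$, the DS-dimension is the VC-dimension.
Each indicator in Lemma~\ref{lem:interp} is then a product of at most $d$ factors
of the form $h(x)$ or $1-h(x)$, with distinct points $x$.
Expanding the product gives a combination of the monomials $m_Z$ with $|Z| \leq d$.
\end{proof}

\end{document}
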